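# A Universal Invariance Principle: the Conservation Law That IRM and MRI Both Miss

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance principles try to exclude spurious features by conserving some statistic of the prediction across environments. IRM conserves $\mathbb E_e[y\,|\,f(x)]$, and its mirror image MRI conserves $\mathbb E_e[f(x)\,|\,y]$. Here, we ask which statistic *has* to be conserved when the predictor is unrestricted. We compare all principles that see only the joint laws of output and label and never reject the optimal invariant predictor.

For binary labels in the causal graph underlying MRI, the answer is the label-conditioned risk $\mathbb E_e[l(f(x),y)\,|\,y]$. With $N$ environments, conserving it takes $2(N-1)$ scalar equations. We prove that these equations recover the optimal invariant predictor whenever any principle does, including exact distribution matching, provided that predictor's output law has an absolutely continuous part. Conversely, every mixture-closed principle with this property must imply the same equations for all predictors with bounded log-odds. In particular, IRM, MRI and risk extrapolation lack the property even when imposed together. We also show that MRI misses the optimal invariant predictor, for any number of environments, as soon as that predictor takes three values and the pooled data contain a spurious correlation.

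## 1 Introduction

A predictor that exploits spurious correlations can fit its training environments well and still fail in a new one. Invariant Risk Minimization (IRM; Arjovsky et al., 2019) responds by constraining the predictor. Huh and Baidya (2022) derived IRM by perturbing the predictor's output, and obtained a second principle, MRI, by perturbing the label instead. They proved that MRI removes spurious features from linear predictors, and studied nonlinear predictors empirically.

Once there are two conservation laws, it is natural to ask how many are still missing. One could conserve second moments, third moments, and so on up to the entire joint law of output and label. Does each new law solve new problems? If not, which laws are indispensable? We show that the hierarchy collapses onto one conservation law, which is neither IRM nor MRI.

**Related Works.** Kamath et al. (2021) and Rosenfeld et al. (2021) constructed failures of IRM. Arjovsky et al. (2019, §4.2) asked for a nonlinear analogue of their general position condition, and Lu et al. (2021) obtained nonlinear guarantees through an identifiable latent-variable model. Class-conditional distribution matching (Li et al., 2018) is a necessary signature of invariance in anti-causal graphs (Veitch et al., 2021). More recently, Kühne et al. (2026) gave examples separating invariance of functions from invariance of feature subsets, and Wang et al. (2026) compared objectives through their low-order expansions. These works treat particular objectives, whereas our results quantify over all principles at once.

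The constraint that we single out is not new. Donini et al. (2018) proposed equal label-conditioned risks as a fairness criterion extending that of Hardt et al. (2016), and their convex relaxation of it is the MRI constraint on one label. It is also the label-wise version of Risk Extrapolation (REx; Krueger et al., 2021). Our easy direction, Proposition 4.1, combines the affine extrapolation of REx with the known benefit of training on a decorrelated distribution (Makar et al., 2022). To our knowledge, it was not known that nothing can improve on this constraint, or that nothing can replace it.

**Our Contributions.** We call the principle *Conditional Risk Invariance* (CRI). We prove that CRI is universal and characterize exactly when it succeeds (Theorem 5.1). We prove that every mixture-closed universal principle contains it (Theorem 5.3). We show that convexity in the output prevents recovery (Theorem 5.5). Finally, we count the environments needed, and give a minimal example in which MRI generalizes worse than empirical risk minimization (ERM) while CRI is exact.

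## 2 Problem Formulation

Fix $N\ge2$ training environments and labels $y\in\{\pm1\}$ with probabilities $\pi_\pm>0$. We use the causal graph of Huh and Baidya (2022). Given $y$, an invariant feature $z_i$ and a spurious feature $z_s$ are drawn independently. The law of $z_i$ given $y$ is the same in all environments, and the law of $z_s$ given $y$ in environment $e$ is $Q_{e,y}$. A choice of these laws is a *problem*. We write $\rho$ for the pooled training law of $z_s$, and $\langle u,Q\rangle=\int u\,dQ$.

The input $x$ is an invertible measurable function of the features. A predictor is therefore any integrable function $o=f(z_i,z_s,\zeta)$, where $\zeta$ is an independent uniform seed. Any atomless noise coordinate of the input can serve as the seed. Predictors that agree almost surely in training are identified.

We consider the square loss and the binary cross-entropy (BCE) loss, normalized so that $\partial_o l(o,y)=\sigma(o)-y$. Here $\sigma(o)=o$ and $\sigma(o)=\tanh(o/2)$, respectively. Define

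$$r_{e,y}(f)=\pi_y\,\mathbb E_e[l(o,y)\,|\,y],\qquad \mathcal L_e=r_{e,+}+r_{e,-},\qquad \mathcal L_{\rm tr}=\frac1N\sum_e\mathcal L_e .$$

Let $m=\mathbb E[y\,|\,z_i]$. The optimal invariant predictor, or *oracle*, is $f^*=\sigma^{-1}(m)$, which we assume integrable. Its risk $\mathcal L^*$ is the same in every environment. A problem is *regular* if the law of $m$ has a nonzero absolutely continuous part. This holds, for instance, for the Gaussian invariant features of Rosenfeld et al. (2021).

**Laws and log-odds.** An *output law* is a distribution of $(o,y)$ with label marginal $\pi$ and integrable $o$. We write it as a pair $P=(P_+,P_-)$ of measures with masses $\pi_\pm$, and denote its risk by $R(P)$. It is *calibrated* if $\mathbb E[y|o]=\sigma(o)$.

We often index outputs by their log-odds $\xi$, defined by $\sigma(o)=\tanh(\xi/2)$, and write the loss as $\ell_y(\xi)$. For both losses there is a smooth $\omega>0$ with

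$$\ell_+'(\xi)=-\omega(\xi),\qquad \ell_-'(\xi)=e^{\xi}\omega(\xi),\qquad \ell_+(\infty)=\ell_-(-\infty)=0. \tag{1}$$

On finite $\xi$, calibration reads $P_+=e^\xi P_-$.

## 3 IRM vs MRI vs CRI Invariance

### 3.1 General formulation

**Definition 3.1.** A *principle* is a set $\mathcal P$ of $N$-tuples of output laws. It *accepts* $f$ if the laws of $(f,y)$ in the training environments form a tuple in $\mathcal P$. The principle

- is *sound* if it accepts the oracle in every problem;
- is *mixture-closed* if $\mathcal P$ is a convex set of tuples of measures;
- *recovers* the oracle in a problem if $f^*$ is the unique minimizer of $\mathcal L_{\rm tr}$ among accepted predictors;
- is *universal* if it is sound and recovers the oracle in every regular problem in which some sound principle does.

Principles are the "oblivious" criteria of Hardt et al. (2016). All those in the following table are sound and mixture-closed.

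| Principle | Requirement |
|---|---|
| IRM | $\mathbb E_e[y\mid o]=\sigma(o)$ |
| IRM-v1 | $\mathbb E_e[oy]=\mathbb E_e[o\,\sigma(o)]$ |
| MRI | $\mathbb E_e[o\mid y]$ is conserved |
| MRI-v1 | $\mathbb E_e[oy]$ is conserved |
| REx | $\mathcal L_e$ is conserved |
| Distribution matching | $P_e(o\mid y)$ is conserved |

**Lemma 3.2.** *A principle is sound if and only if it contains $(C,\dots,C)$ for every calibrated output law $C$.*

*Proof.* The oracle has the same calibrated law in all environments. Conversely, if $(z_i,y)\sim C$, then $f^*=z_i$, so the oracle has law $C$. ∎

**Remark.** Distribution matching together with calibration is therefore universal, at the cost of infinitely many constraints. The question is how many of them matter.

### 3.2 CRI Paradigm

IRM perturbs the output, and MRI perturbs the value of the label. A third option is to perturb the *weight* of the label.

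**Definition 3.3.** A predictor is *CRI invariant* if, for every reweighting $\pi_y\to\pi_y(1+\epsilon\,\delta\psi(y))$, the first-order change in risk $\delta\mathcal L_e$ is the same in all training environments.

Since $\delta\mathcal L_e=\sum_y\delta\psi(y)\,r_{e,y}$, this is the conservation law

$$\forall e_1,e_2,y,\qquad \mathbb E_{e_1}[l(o,y)\,|\,y]=\mathbb E_{e_2}[l(o,y)\,|\,y]. \tag{2}$$

CRI is sound and mixture-closed. Like MRI, it consists of $2(N-1)$ scalar equations.

## 4 Methods

CRI minimizes $\mathcal L_{\rm tr}(f)$ subject to $c(f)=0$, where $c_{e,y}=r_{e,y}-\frac1N\sum_{e'}r_{e',y}$. The penalty method minimizes $\mathcal L_{\rm tr}+\mu\|c\|^2$.

Call a probability measure $W$ a *balancing law* if

$$W=\sum_e\lambda_{e,y}Q_{e,y}\quad\text{for both } y,\qquad \sum_e\lambda_{e,y}=1. \tag{3}$$

The weights may be negative and may depend on the label. The learner does not need to know them.

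**Proposition 4.1.** *Let $W$ be a balancing law, and suppose $\mathcal L_{\rm tr}(f)+\mu\|c(f)\|^2\le\mathcal L^*+\epsilon$. In every test environment with $Q_{{\rm test},y}\le\Gamma W$ for both $y$,*

$$\mathbb E_{\rm test}\big[(\sigma(f)-m)^2\big]\le 2\Gamma\Big(\epsilon+\frac{\|\lambda\|^2}{4\mu}\Big).$$

*Proof.* Let $\mathcal L_W$ be the risk when $z_s\sim W$ independently of $(z_i,y)$. By (3),

$$\mathcal L_W(f)=\sum_{e,y}\lambda_{e,y}r_{e,y}(f)=\mathcal L_{\rm tr}(f)+\lambda\cdot c(f). \tag{4}$$

Hence $\mathcal L_W(f)-\mathcal L^*\le\epsilon-\mu\|c\|^2+\|\lambda\|\|c\|\le\epsilon+\|\lambda\|^2/(4\mu)$. Under $W$ the conditional mean of the label is $m$, so this excess risk is at least $\frac12\mathbb E_W[(\sigma(f)-m)^2]$. This is an identity for the square loss, and follows from Pinsker's inequality for BCE. Changing measure costs a factor $\Gamma$. ∎

## 5 Analytic Results

### 5.1 CRI is universal

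Call a pair $u=(u_+,u_-)$ of bounded measurable functions of $z_s$ *admissible* if, for some $\alpha>0$,

$$u_++u_-\ge\alpha|u_-|. \tag{5}$$

Think of $u_y(s)$ as extra risk placed on label $y$ when $z_s=s$. Condition (5) says that moving risk between the labels has a cost. A *loophole* is an admissible pair, not $\rho$-almost everywhere zero, for which

$$\langle u_y,Q_{e,y}\rangle=\beta_y\ \text{ does not depend on } e,\qquad \beta_++\beta_-\le0 .$$

This notion involves neither the invariant feature nor the loss.

**Theorem 5.1.** *In a regular problem, the following are equivalent.*

*(a) Some sound principle recovers the oracle.*

*(b) CRI recovers the oracle.*

*(c) There is no loophole.*

*In particular, CRI is universal. The implication (c) ⇒ (b) does not need regularity.*

The difficulty is to turn a predictor that conserves two numbers into one that conserves its whole law exactly. The next lemma does this by confining all dependence on the environment to one direction per label. Let $M$ be the output law of the oracle.

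**Lemma 5.2.** *In a regular problem, let $u\ne0$ be admissible. There are signed measures $\nu_y$, with bounded densities with respect to $M_y$ and $\int\ell_y\,d\nu_y=1$, such that for all small $\epsilon>0$ some predictor $f\ne f^*$ has output laws*

$$P_{e,y}=M_y+\epsilon\,\langle u_y,Q_{e,y}\rangle\,\nu_y. \tag{6}$$

*Proof.* By regularity, $M_-\ge\phi(\xi)\,d\xi$ for some nonzero, bounded, compactly supported $\phi\ge0$. Translation is continuous in $L^1$. We can therefore choose $h>0$ with $e^h-1\le\alpha$ such that

$$\gamma_-=\min\{\phi(\xi),\phi(\xi+h)\}\,d\xi$$

is nonzero. Let $\tau$ be the push-forward by $\xi\mapsto\xi+h$. Then $\gamma_-\le M_-$ and $\tau\gamma_-\le M_-$.

Put $\gamma_+=e^\xi\gamma_-$. Since $M_+=e^\xi M_-$, we have $\gamma_+\le M_+$ and $e^h\tau\gamma_+=e^\xi\tau\gamma_-\le M_+$. Put $\eta_y=\tau\gamma_y-\gamma_y$. By (1),

$$\kappa_-:=\int\ell_-\,d\eta_-=\int\!\!\int_0^h e^{\xi+t}\omega(\xi+t)\,dt\,\gamma_-(d\xi),$$

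$$\kappa_+:=-\int\ell_+\,d\eta_+=\int\!\!\int_0^h e^{\xi}\omega(\xi+t)\,dt\,\gamma_-(d\xi).$$

Thus $k=\kappa_+/\kappa_-\in[e^{-h},1]$. Define the bounded functions

$$a=\frac{u_++e^hk\,u_-}{(e^h-1)\kappa_+},\qquad b=\frac{u_++k\,u_-}{(e^h-1)\kappa_+}.$$

Both $k$ and $e^hk$ lie within $\alpha$ of $1$, so $a,b\ge0$ by (5).

The predictor starts from the oracle's log-odds $\xi$. When $z_s=s$, it outputs

- $\xi+h$ with probability $\epsilon\,a(s)\,\frac{d\gamma_-}{dM_-}(\xi)$,
- $\xi-h$ with probability $\epsilon\,b(s)\,\frac{d\tau\gamma_-}{dM_-}(\xi)$,
- $\xi$ otherwise, and always if $\xi$ is infinite.

It differs from $f^*$ because $(a,b)\ne0$ wherever $u\ne0$.

Fix $s$. For label $-$, the upward moves change $M_-$ by $\epsilon a\eta_-$, and the downward moves change it by $-\epsilon b\eta_-$. For label $+$, the corresponding changes are $\epsilon a\eta_+$ and $-\epsilon e^hb\,\eta_+$. Moreover,

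$$a-b=u_-/\kappa_-,\qquad a-e^hb=-u_+/\kappa_+ .$$

Set $\nu_-=\eta_-/\kappa_-$ and $\nu_+=-\eta_+/\kappa_+$. Averaging over $s\sim Q_{e,y}$ gives (6). ∎

*Proof of Theorem 5.1.* (b) ⇒ (a) holds because CRI is sound.

(a) ⇒ (c). Suppose $u$ is a loophole, and let $f$ be given by Lemma 5.2. Its law is the same in all environments, and its risk is $\mathcal L^*+\epsilon(\beta_++\beta_-)\le\mathcal L^*$.

Recalibrate it by setting $f'=\sigma^{-1}(\mathbb E[y|f])$. By (6), this shifts the log-odds by $O(\epsilon)$ uniformly, so $f'$ is integrable. By Lemma 3.2, every sound principle accepts $f'$. Either $f'=f$, or $f'$ has strictly smaller risk than $f$. In both cases $f'\ne f^*$ and $\mathcal L_{\rm tr}(f')\le\mathcal L^*$, so (a) fails.

(c) ⇒ (b). Suppose CRI accepts $f\ne f^*$ with $\mathcal L_{\rm tr}(f)\le\mathcal L^*$. Define

$$u_y(s)=\pi_y\,\mathbb E\big[l(f(z_i,s,\zeta),y)-l(f^*,y)\,\big|\,y\big].$$

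Then $\langle u_y,Q_{e,y}\rangle=\beta_y$ is independent of $e$, and $\beta_++\beta_-\le0$. The set where $u_y=\infty$ is null for every $Q_{e,y}$. There we reset $u_y$ to $1+|u_{-y}|$, after discarding the $\rho$-null set where both are infinite.

Apart from these resets, $U(s)=u_+(s)+u_-(s)$ is the excess risk of the invariant predictor $f(\cdot,s,\cdot)$. Therefore $U\ge0$, and $U(s)=0$ forces $f(\cdot,s,\cdot)=f^*$ and $u(s)=0$. Since $f\ne f^*$, the set $S=\{U>0\}$ has $\rho(S)>0$.

It remains to make $u$ admissible without changing its integrals. The sets $S_j=\{U\ge1/j,\ |u_\pm|\le j\}$ increase to $S$. For bounded $\theta$, let

$$\Lambda\theta=\big(\langle\theta u_y,Q_{e,y}\rangle\big)_{e,y}\in\mathbb R^{2N}.$$

The images under $\Lambda$ of the bounded functions supported on $S_j$ form an increasing sequence of subspaces. They equal some fixed $H$ for all $j\ge j_0$. By dominated convergence, $\Lambda1_{S\setminus S_j}$ lies in $H$ and tends to zero.

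A linear right inverse of $\Lambda$ on $H$ now gives functions $\varphi_j$ supported on $S_{j_0}$, with $\Lambda\varphi_j=\Lambda1_{S\setminus S_j}$ and $\|\varphi_j\|_\infty\to0$. For large $j$, the function $\theta=1_{S_j}+\varphi_j$ is positive on $S_j$, vanishes elsewhere, and satisfies $\Lambda\theta=\Lambda1$. Hence $\theta u$ is a loophole, with $\alpha=j^{-2}$. ∎

### 5.2 Every mixture-closed universal principle contains CRI

**Theorem 5.3.** *Let $\mathcal P$ be sound and mixture-closed. Suppose it contains a tuple $(P_1,\dots,P_N)$ with bounded log-odds that violates (2). Then there is a regular problem, in which $z_s$ takes $4N$ values, such that CRI recovers the oracle while $\mathcal P$ accepts a predictor with $\mathcal L_{\rm tr}<\mathcal L^*$. In particular, $\mathcal P$ is not universal.*

For a joint distribution $G=(G_+,G_-)$ of a real feature and the label, put

$$B_G(t)=\int\min(dG_+,\,e^t\,dG_-).$$

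We use Blackwell's (1953) theorem for dichotomies: *if $G$ and $G'$ have the same label marginal and $B_G\le B_{G'}$ everywhere, then a single Markov kernel maps $G_y$ to $G'_y$ for both $y$.* Step 1 below is the threshold representation of Schervish (1989). Step 3 uses the classical supremum of dichotomies (see Torgersen, 1991).

*Proof.* **Step 1: threshold costs.** For a pair $D$ of compactly supported finite signed measures on log-odds, put

$$T_D(t)=D_+((-\infty,t])+e^tD_-((t,\infty)).$$

By (1) and Fubini's theorem, $R(D):=\sum_y\int\ell_y\,dD_y=\int T_D\,\omega\,dt$. For an output law $G$ we have $B_G\le T_G$, with equality if $G$ is calibrated. Also, $B_G$ is unchanged when a feature is replaced by its true log-odds. The lowest risk attainable from a feature with distribution $G$ is therefore $\int B_G\,\omega\,dt$.

**Step 2: the spurious feature.** For each $y$, choose $e_y$ maximizing $\int\ell_y\,dP_{e,y}$, and put $P^\circ_y=P_{e_y,y}$. Since (2) is violated,

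$$d:=R(P^\circ)-\frac1N\sum_eR(P_e)>0 .$$

Let $z_s$ take the values $s=(j,v,k)\in\{1,\dots,N\}\times\{\pm1\}^2$, with

$$Q_{e,y}(j,v,k)=\frac1{4N}\Big(1+\frac k2\,1\{j=e,\ v=y,\ e\ne e_y\}\Big).$$

Both $Q_{e_+,+}$ and $Q_{e_-,-}$ are uniform. For a loophole, $u_++u_-$ would thus have uniform average $\beta_++\beta_-\le0$, and (5) would force $u=0$. By Theorem 5.1, CRI recovers the oracle whatever the invariant feature is.

For each $(j,v)$, define a pair $D^{j,v}$ as follows. Its component $v$ is $P_{j,v}-P^\circ_v$, which has mass zero. Its other component is determined by

$$F_+(t)=e^tF_-(t),\qquad\text{where } F_y(t)=D^{j,v}_y((-\infty,t]).$$

Both $F_y$ are right-continuous, compactly supported and of bounded variation. They therefore define signed measures of mass zero, and $T_{D^{j,v}}=F_+-e^tF_-=0$.

Put $\Delta^s=P^\circ+4Nk\,D^{j,v}$ for $s=(j,v,k)$. Terms linear in $k$ cancel when we sum over $s$, so

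$$T_{\Delta^s}=T_{P^\circ}\ \text{ for all } s,\qquad \sum_sQ_{e,y}(s)\,\Delta^s_y=P_{e,y}\ \text{ for all } e,y. \tag{7}$$

**Step 3: the invariant feature.** Let $C_-$ be a small multiple of $\sum_{s,y}|\Delta^s_y|$ plus one atom, and let $C_+=e^\xi C_-$. Choose the position and weight of the atom so that $C_\pm$ have masses $\pi_\pm$. Then $C$ is calibrated and compactly supported, and each $\Delta^s_y$ has a bounded density with respect to $C_y$. For small $\epsilon>0$,

$$G^s=(1-\epsilon)C+\epsilon\Delta^s$$

is thus an output law, with $dG^s_y/dC_y=1+O(\epsilon)$ uniformly.

The function $b(r)=\min_sB_{G^s}(\log r)$ is concave on $(0,\infty)$. It equals $\pi_-r$ for small $r$ and $\pi_+$ for large $r$. Define the measures $G_-=-b''$ and $G_+(dr)=r\,G_-(dr)$. They have masses $\pi_-$ and $\pi_+$, and

$$\int\min(r',r)\,G_-(dr')=\int_0^r b'=b(r).$$

Hence $B_G=\min_sB_{G^s}$. We let $(z_i,y)\sim G$.

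By Blackwell's theorem, for each $s$ some kernel maps $G$ to $G^s$. Let $f$ apply that kernel to $z_i$ when $z_s=s$. By (7), its law in environment $e$ is $(1-\epsilon)C+\epsilon P_e$. Since $\mathcal P$ is sound and mixture-closed, it accepts $f$.

**Step 4: comparing risks.** By (7), all $G^s$ have the same threshold cost $T=(1-\epsilon)T_C+\epsilon T_{P^\circ}$, and

$$\mathcal L_{\rm tr}(f)=\int T\omega\,dt-\epsilon d .$$

The quantity $\int(T-B_{G^s})\,\omega\,dt$ is the risk saved by recalibrating $G^s$. At output $\xi$, the true log-odds under $G^s$ are $\xi'=\xi+O(\epsilon)$. By (1), the smooth function $e^{\xi'}\ell_++\ell_-$ is stationary at $\xi'$. The saving is therefore $O(\epsilon^2)$. Since $B_{G^s}\le T$ for each $s$,

$$\mathcal L^*=\int\min_sB_{G^s}\,\omega\,dt\ \ge\int T\omega\,dt-\sum_s\int(T-B_{G^s})\,\omega\,dt=\int T\omega\,dt-O(\epsilon^2).$$

So $\mathcal L_{\rm tr}(f)<\mathcal L^*$ for small $\epsilon$.

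Finally, we make the problem regular. With probability $1/2$, independently of everything else, replace $z_i$ by a flagged draw from $\mathcal N(y,1)$, and let $f=f^*$ on flagged inputs. This mixes the laws of $f$ with a common calibrated law, so $f$ is still accepted. The gap in risk is halved and remains positive. ∎

**Remark.** Some restriction on the outputs is necessary. For the square loss, imposing CRI only after clipping the output to $[-1,1]$ is also universal, because clipping strictly lowers the risk of any predictor that it changes.

**Corollary 5.4.**

*(i) The conjunction of IRM, MRI and REx is not universal. There is a regular problem in which CRI recovers the oracle and every combination of IRM, IRM-v1, MRI, MRI-v1 and REx fails.*

*(ii) A universal principle defined by $J$ moment equations $\sum_e\mathbb E_e[\varphi_{j,e}(o,y)]=0$ has $J\ge2(N-1)$. CRI attains this bound.*

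*Proof.* (i) A calibrated law is determined by the distribution of $p=(1+\sigma(o))/2$, which must have mean $\pi_+$. Among calibrated laws, normalization, the label marginal, MRI and REx involve only the integrals of

$$1,\quad p,\quad o,\quad po,\quad p\ell_++(1-p)\ell_- .$$

CRI also conserves the integral of $p\ell_+$, which is outside the span of these five functions:

- For the square loss, the five are polynomials in $p$ of degree at most two, while $p\ell_+=2p(1-p)^2$.
- For BCE, the polynomial coefficients of $\log p$ and $\log(1-p)$ sum to a constant in each of the five. In $p\ell_+$ they sum to $-2p$.

Hence some finitely supported signed measure on $(0,1)$ annihilates the five functions but not $p\ell_+$. Give all environments a common finitely supported distribution on $(0,1)$ with mean $\pi_+$ that charges its support. Then add a small multiple of the signed measure in one environment. The resulting tuple satisfies all five principles and violates (2). Apply Theorem 5.3 to their conjunction. Dropping constraints only enlarges the accepted set.

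(ii) Take a calibrated law $C$ with atoms at two finite log-odds $\xi_1\ne\xi_2$, and consider $P_{e,y}=C_y+x_{e,y}(\delta_{\xi_2}-\delta_{\xi_1})$. The principle accepts all small $x$ in a subspace of dimension at least $2N-J$. Since $\ell_y$ is strictly monotone, Theorem 5.3 forces $x_{e,y}$ to be independent of $e$ on this subspace. So $2N-J\le2$. ∎

### 5.3 The price of convexity

MRI is linear in the output $o$, so it accepts a convex set of predictors. This differs from being mixture-closed, since it averages outputs rather than laws. It leads to a much broader failure. Write $\bar Q_y=\frac1N\sum_eQ_{e,y}$.

**Theorem 5.5.** *Suppose $\bar Q_+\ne\bar Q_-$, and the law of $m$ is not supported on two points. If a sound principle accepts a convex set of predictors, then it accepts one with $\mathcal L_{\rm tr}<\mathcal L^*$. This applies to MRI and MRI-v1, for every $N$.*

The proof uses an unbiased estimator of zero, as in Lehmann and Scheffé (1950).

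*Proof.* Let $g(m)$ be the residual of $1-m^2$ after $L^2$ projection onto $1$ and $m$. It is bounded, and it is nonzero by the assumption on $m$. Since $P(y|z_i)=(1+ym)/2$, we have $\mathbb E[g\,|\,y]=0$.

Choose a set $A$ with $\bar Q_+(A)>\bar Q_-(A)$. For small $\delta>0$, draw a bit that equals $1$ with probability

$$\tfrac12+\tfrac14m+\delta\,g(m)\,1_A(z_s).$$

Its law given $y$ does not depend on the environment. Let $f\in\{o_0,o_1\}$ be the calibrated prediction from this bit. Then $o_1>o_0$, because $\mathbb E[m|+]>\mathbb E[m|-]$. By Lemma 3.2 and convexity, the whole segment from $f^*$ to $f$ is accepted.

The loss is convex, so we may differentiate along this segment under the expectation. Using $P(y|z_i)(y-m)=y(1-m^2)/2$, the derivative of $\mathcal L_{\rm tr}$ at $f^*$ is

$$\mathbb E_{\rm tr}[(m-y)(f-f^*)]=-\frac\delta2\,(o_1-o_0)\,\mathbb E[g^2]\,\big(\bar Q_+(A)-\bar Q_-(A)\big)<0 .\qquad∎$$

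For MRI the seed is unnecessary: averaging over it preserves the constraints and does not increase the risk.

### 5.4 Number of environments

Up to the boundary case of balancing laws without full support, condition (c) has a geometric form.

**Proposition 5.6.** *If there is a balancing law $W$ with $\rho\ll W$, then CRI recovers the oracle. If there is no balancing law and the problem is regular, then every sound principle accepts a predictor with $\mathcal L_{\rm tr}<\mathcal L^*$.*

*Proof.* In the first case a loophole would satisfy $\langle u_++u_-,W\rangle=\beta_++\beta_-\le0$, which forces $u=0$ by (5).

In the second case, work in $L^1(\rho)^2$. Let $\mathcal A$ be the product of the affine hulls of $\{Q_{e,+}\}_e$ and $\{Q_{e,-}\}_e$. Let $\mathcal D$ be the set of pairs $(w,w)$ with $w$ a probability density. These convex sets are disjoint. The set $\mathcal D-\mathcal A$ is closed, because $\mathcal D$ is closed and bounded and $\mathcal A$ is finite-dimensional.

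By the Hahn–Banach theorem, some bounded pair $u$ satisfies $\sup_{\mathcal A}\langle u,\cdot\rangle<\inf_{\mathcal D}\langle u,\cdot\rangle$. A linear functional bounded above on an affine space is constant on it. Thus $\langle u_y,Q_{e,y}\rangle=\beta_y$ for all $e$, and $\beta_++\beta_-<\operatorname{ess\,inf}(u_++u_-)$. Shift $u_+$ by a constant so that $0$ lies strictly between these two numbers. The result is a loophole with $\beta_++\beta_-<0$, and the proof of (a) ⇒ (c) supplies the predictor. ∎

**Corollary 5.7.** *Let $z_s$ take $n$ values, and fix an invariant feature for which the problem is regular.*

1. *If $N\le n/2$, no sound principle recovers the oracle, for almost every $(Q_{e,y})$.*
2. *If $n/2<N<n$, CRI recovers it on a nonempty open set of $(Q_{e,y})$, whereas REx fails almost everywhere.*
3. *If $N\ge n$, CRI recovers it almost everywhere.*

*Proof.* In case 1, the $2N$ vectors $Q_{e,y}$ are generically linearly independent, so (3) has no solution. In case 3, both affine hulls generically contain the uniform law.

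In case 2, take $Q_{1,+}=Q_{1,-}$ uniform, and let the $2N-2\ge n-1$ differences $Q_{e,y}-Q_{1,y}$ span the zero-sum vectors. The linear system (3) then has full rank, so a positive solution $W$ persists under small perturbations.

For REx, the $N\le n-1$ vectors $Q_{e,+}-Q_{e,-}$ are generically independent. Choose $g$ with $\langle g,Q_{e,+}-Q_{e,-}\rangle=1$ for all $e$. Lemma 5.2 with $u_\pm=\frac14\mp g$ gives a predictor whose risk is $\mathcal L^*-\epsilon/2$ in every environment. ∎

Wang et al. (2023) found a related saving from treating labels separately, for subspace recovery in linear models.

### 5.5 Minimal Example: Colored MNIST with illegible digits

Let $\pi_\pm=1/2$ and use the square loss. The digit is $z_i=y$ with probability $1/2$, and is illegible, $z_i=0$, otherwise. The color $z_s\in\{\pm1\}$ equals $y$ with probability $(1+\chi_e)/2$. We use the color parameters of CMNISTb from Huh and Baidya (2022): $\chi_e=1$ and $0.6$ in training, and $\chi_e=-0.8$ in testing.

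The oracle is $f^*=z_i$. The weights $(-\frac32,\frac52)$ give the uniform balancing law, so CRI recovers it.

The MRI problem is strictly convex and symmetric under a global sign flip. Its solution therefore has the form

$$f=a\,z_i+z_s\big(b\,1\{z_i=0\}-b'\,1\{z_i\ne0\}\big).$$

Here $\mathbb E_e[f|y]=y\,(a+\chi_e(b-b'))/2$, so both MRI and MRI-v1 require $b=b'$. The mean squared error (MSE) is then

$$\tfrac12\big[(a-1)^2+b^2-2(a-1)b\chi_e\big]+\tfrac12\big[1-2b\chi_e+b^2\big].$$

At the pooled value $\chi=0.8$, it is minimized by $a=25/17$ and $b=10/17$. ERM gives $a=1$, $b=0.8$ and $b'=0$.

| Method | Train MSE | Test MSE |
|---|---|---|
| Zero predictor | 1 | 1 |
| ERM | 0.18 | 1.46 |
| MRI, MRI-v1 | $9/34\approx0.26$ | $953/578\approx1.65$ |
| CRI (equal to the oracle) | 0.5 | 0.5 |

The MRI solution conserves $\mathbb E_e[f|y]$ in every environment, including the test environment. Yet it follows the color on all illegible digits, and hides this by leaning against the color on the legible ones. In standard Colored MNIST the oracle takes only two values, which is exactly the case that Theorem 5.5 excludes.

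## 6 Discussion

**Limitations.** Our results are population statements about unrestricted predictors, and we report no experiments. They are compatible with the linear guarantee of Huh and Baidya (2022). Proposition 4.1 extends to any finite label set, but our proofs of Theorems 5.1 and 5.3 use binary labels. For purely discrete invariant features, we show only that (c) is sufficient. Theorem 5.5 concerns convexity in the output $o$, and makes no claim about other parametrizations.

The CRI constraint is not convex. When a balancing law exists, (4) shows that the Lagrangian is convex at the right multiplier, but we do not analyze training dynamics.

**What remains to be found.** A universal principle does not solve every problem. Distinct Gaussian laws are linearly independent, so the Gaussian model of Rosenfeld et al. (2021) generically has no balancing law for any finite $N$. Theorem 5.1 shows that such failures cannot be repaired by conserving further statistics of the output and the label. When CRI fails in a regular problem, progress requires other environments, a restricted predictor class, a different objective, or direct use of the inputs.
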